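\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\vv{\mathbf{v}}
\def\A{\mathbf{A}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\begin{document}

\title{A Short Proof of Exactness for Box-Constrained $\ell_0$ Bregman Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell_0$ Bregman relaxation (B-rex) is a continuous substitute for the $\ell_0$ pseudo-norm, defined as a supremum of minorants. Essafri, Calatroni and Soubies showed that, under a curvature condition, its box-constrained version leaves the global minimizers unchanged and creates no local ones. We give a short, self-contained proof of this theorem. We cover the box with cells and write down, for each cell, one minorant that touches the $\ell_0$ term at every vertex. Any two minorants differ by an affine function, so this one attains the supremum on the whole cell. Exactness follows by moving to a vertex. No auxiliary optimization problem is solved and no existence theorem is needed. We also make explicit a condition on slopes that the original argument uses tacitly, and determine what remains true without it.
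\end{abstract}

\section{Introduction}

Let $\A\in\R^{M\times N}$, $\y\in\R^M$, $\lambda_0>0$ and $\lambda_2\geq0$. We study the minimization over $[l,u]^N$ of
\begin{equation}\label{eq:J0}
\begin{aligned}
J_0(\x)&=H(\x)+\lambda_0\|\x\|_0,\\
H(\x)&=F_\y(\A\x)+\tfrac{\lambda_2}{2}\|\x\|_2^2,
\end{aligned}
\end{equation}
where $F_\y$ is a data term and $\|\x\|_0$ is the number of non-zero entries of $\x$. The bounds $l\leq0\leq u$ may be infinite. We take $l<u$, since otherwise the box is a point.

\begin{assump}\label{as:H}
$H$ is finite and continuous on $[l,u]^N$.
\end{assump}

\begin{remark}
The data terms of~\cite{Box} are finite and convex, hence continuous. Neither their convexity nor their separability is needed to prove exactness.
\end{remark}

\subsection{Related Works}

For least squares, exact continuous relaxations of~\eqref{eq:J0} are given by the CEL0 penalty~\cite{CEL0} and by quadratic envelopes~\cite{Carlsson}. Essafri, Calatroni and Soubies introduced B-rex for general data terms in~\cite{Exact} and added box constraints in~\cite{Box}. The result proved again here is~\cite[Theorem~2]{Box}.

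The original proof has two parts. The first computes the penalty~\cite[Appendix~A]{Box}. It reduces to one variable, finds the best height of a minorant for every centre, orders the resulting thresholds, and compares five partial suprema. The second lists three properties of the relaxed criterion and refers to~\cite[Theorem~9]{Exact} for the conclusion. The analysis in~\cite{Exact} begins by proving that minimizers exist when $F_\y$ is coercive or $\lambda_2>0$. The later works~\cite{Landscape,Path} quote the exactness theorem from~\cite{Exact}.

Several ideas used below are known. Envelopes of this type are proximal hulls~\cite[Example~1.44]{RW},~\cite{WB}, and their link with affine minorants and convex envelopes appears in~\cite{Carlsson,Exact}. In one variable, the convex envelope of the $\ell_0$ term plus an even convex function, which may include a bound, is computed in~\cite[Proposition~2]{EGH}. Testing affine minorants at the vertices of a polytope is standard in concave minimization~\cite{FH}. The use of strict concavity to exclude local minimizers comes from~\cite{Carlsson,Exact,Box}. Moving variables in turn to the better end of a segment is a classical rounding device (see, e.g.,~\cite{AS}), and a related step is applied to critical points in~\cite{CEL0,Path}.

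\subsection{Contributions and Outline}

Our contribution is to replace the computation of the penalty by the verification of one formula, namely~\eqref{eq:phi} in Section~\ref{sec:brex}. It covers both signs, and both active and inactive bounds. The separability and the closed form of B-rex come out as by-products. Section~\ref{sec:exact} deduces exactness, whether or not minimizers exist. The complete proof consists of these two sections and the two paragraphs of Appendix~\ref{app:cell}. Section~\ref{sec:slopes} is a complement on a degenerate case, in which the two descriptions of B-rex given in~\cite{Box} disagree.

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$ and $|t|_0=1$ for $t\neq0$, with $|0|_0=0$. The vector $\x^{(n)}+t\e_n$ is $\x$ with its $n$-th entry set to $t$. Minimizers, local or global, are always relative to $[l,u]^N$.

\section{Box-Constrained B-rex on a Cell}\label{sec:brex}

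For $n\in[N]$, let $\psi_n$ be strictly convex and continuous on its domain, which is $\R$ or $\R_{\geq0}$ and contains $[l,u]$. We take $\psi_n$ differentiable in the interior of the domain and twice differentiable away from $0$. Set $\Psi(\x)=\sum_n\psi_n(x_n)$ and
\[
d_n(t,z)=\psi_n(t)-\psi_n(z)-\psi_n'(z)(t-z)\geq0 .
\]
For $\x\in[l,u]^N$, the penalty of~\cite{Box} is
\begin{equation}\label{eq:sup}
\begin{aligned}
B_\Psi(\x)=\sup_{\alpha,\z}\big\{&\alpha-D_\Psi(\x,\z):\\
&\alpha-D_\Psi(\cdot,\z)\leq\lambda_0\|\cdot\|_0\text{ on }[l,u]^N\big\},
\end{aligned}
\end{equation}
where $D_\Psi(\x,\z)=\sum_nd_n(x_n,z_n)$, $\alpha\in\R$, and $z_n$ ranges over the points at which $\psi_n'$ is finite.

We call \emph{minorant} any function $a-\Psi$, with $a$ affine, that is at most $\lambda_0\|\cdot\|_0$ on the box. Its \emph{slope} is $\nabla a$. Thus~\eqref{eq:sup} is the supremum of the minorants with slope in $S=\prod_nS_n$, where the interval $S_n$ is the range of $\psi_n'$.

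As in~\cite{Box}, the set $\{z:d_n(0,z)\leq\lambda_0\}$ is taken to be a bounded interval $[\alpha_n^-,\alpha_n^+]$ (with $d_n(0,0)=0$), and
\[
\eta_n^-=\max\{\alpha_n^-,l\},\qquad\eta_n^+=\min\{\alpha_n^+,u\}.
\]
These two numbers are not both zero, because $l<u$ and $d_n(0,z)\leq\psi_n(0)-2\psi_n(z)+\psi_n(2z)\to0$ as $z\to0$.

A \emph{cell} is a product $Q=\prod_nI_n$ in which each $I_n$ is either
\begin{itemize}
\item the closed segment from $0$ to a point $b_n\in\{\eta_n^-,\eta_n^+\}\setminus\{0\}$, or
\item a singleton $\{b_n\}$ with $b_n\in[l,u]\setminus[\eta_n^-,\eta_n^+]$.
\end{itemize}
The cells cover the box. A \emph{vertex} of $Q$ is a point whose $n$-th entry is an endpoint of $I_n$ for every $n$. To each cell we attach $\Phi_Q(\x)=\sum_n\varphi_n(x_n)$, where
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi_n(t)&=\lambda_0-d_n(t,b_n)-\mu_n\,(1-t/b_n),\\
\mu_n&=\max\{\lambda_0-d_n(0,b_n),\,0\}.
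\end{aligned}
\end{equation}
In words, we take the cap $\lambda_0-d_n(\cdot,b_n)$ and, if it is positive at the origin, tilt it about its apex until it vanishes there.

\begin{proposition}[One minorant per cell]\label{prop:cell}
The function $\Phi_Q$ is a minorant, and it equals $\lambda_0\|\cdot\|_0$ at the vertices of $Q$. Every minorant is at most $\Phi_Q$ on $Q$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cell}.
\end{IEEEproof}

The slope of $\Phi_Q$ has entries $\kappa_n=\psi_n'(b_n)+\mu_n/b_n$. If $\mu_n=0$, then $\kappa_n=\psi_n'(b_n)\in S_n$. If $\mu_n>0$, then $b_n\in\{l,u\}$ (see Appendix~\ref{app:cell}) and
\begin{equation}\label{eq:kappa}
\kappa_n=\big(\lambda_0+\psi_n(b_n)-\psi_n(0)\big)/b_n .
\end{equation}
In~\cite[Appendix~A]{Box}, the points $\xi_n^\pm$ are defined by applying $(\psi_n')^{-1}$ to these numbers. The following is therefore implicit there.

\begin{assump}\label{as:slope}
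Whenever $\mu_n>0$, the number~\eqref{eq:kappa} lies in $S_n$.
\end{assump}

This is automatic for power functions and for the Shannon entropy, where $S_n=\R$. Under Assumption~\ref{as:slope}, $\Phi_Q$ takes part in the supremum~\eqref{eq:sup}, so Proposition~\ref{prop:cell} gives
\begin{equation}\label{eq:closed}
B_\Psi=\Phi_Q\quad\text{on every cell }Q .
\end{equation}
On a segment $I_n$ we have $\varphi_n(t)=\psi_n(0)-\psi_n(t)+\kappa_nt$, and on a singleton $\varphi_n=\lambda_0$. Hence~\eqref{eq:closed} is precisely the closed form of~\cite[Proposition~1]{Box}. It defines a function on the box even when Assumption~\ref{as:slope} fails, and it is the form used by the algorithms of~\cite{Box}.

\section{Exactness of the Relaxation}\label{sec:exact}

\begin{theorem}[Exactness]\label{th:exact}
Let $J_\Psi=H+B_\Psi$, where $B_\Psi$ is either the supremum~\eqref{eq:sup} under Assumption~\ref{as:slope}, or the closed form~\eqref{eq:closed} with no condition on slopes. Suppose that, for all $\x\in[l,u]^N$, $n\in[N]$ and $t\in(\eta_n^-,0)\cup(0,\eta_n^+)$,
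\begin{equation}\label{eq:cc}
\frac{\partial^2}{\partial t^2}F_\y\big(\A(\x^{(n)}+t\e_n)\big)+\lambda_2<\psi_n''(t).
\end{equation}
Then every local minimizer of $J_\Psi$ is a local minimizer of $J_0$, and
\begin{equation}\label{eq:global}
\argmin_{[l,u]^N}J_\Psi=\argmin_{[l,u]^N}J_0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:closed} and Proposition~\ref{prop:cell}, $J_\Psi\leq J_0$ on the box, with equality at the vertices of every cell. On a cell $Q$, the function $J_\Psi$ is $H-\Psi$ plus an affine function. By~\eqref{eq:cc} and continuity, it is strictly concave on $Q$ in each variable separately. For $\x\in Q$, this has two consequences.
\begin{itemize}
\item[(a)] If $\x$ is a local minimizer of $J_\Psi$, then no $x_n$ is interior to $I_n$. That is, $\x$ is a vertex.
\item[(b)] Moving $x_1,\dots,x_N$ in turn to the better endpoint of $I_1,\dots,I_N$ leads to a vertex $\vv$ with $J_\Psi(\vv)\leq J_\Psi(\x)$.
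\end{itemize}
Let $\hat\x$ be a local (resp.\ global) minimizer of $J_\Psi$. By (a),
\[
J_0(\hat\x)=J_\Psi(\hat\x)\leq J_\Psi(\x)\leq J_0(\x)
\]
for all $\x$ in the box near $\hat\x$ (resp.\ all $\x$ in the box). So $\hat\x$ is a local (resp.\ global) minimizer of $J_0$. Conversely, let $\hat\x$ be a global minimizer of $J_0$. For any $\x$ in the box, (b) gives
\[
J_\Psi(\hat\x)\leq J_0(\hat\x)\leq J_0(\vv)=J_\Psi(\vv)\leq J_\Psi(\x),
\]
so $\hat\x$ is a global minimizer of $J_\Psi$.
\end{IEEEproof}

\section{Generating Functions with Bounded Slopes}\label{sec:slopes}

Theorem~\ref{th:exact} covers every case in which the supremum~\eqref{eq:sup} equals the closed form. The two can differ when $\psi_n'$ is bounded, and~\eqref{eq:global} can then fail for the supremum.

For example, take $N=1$, $[l,u]=[0,1]$, $\lambda_0=1$ and $H(x)=\frac12(x/2-2)^2$, with the Kullback--Leibler generating function $\psi(x)=x-\log(1+x)$ on $\R_{\geq0}$. Condition~\eqref{eq:cc} holds, since $1/4<(1+t)^{-2}$ on $(0,1)$. For $x\in(0,1]$ we have $J_0(x)\geq17/8>2=J_0(0)$, so $0$ minimizes $J_0$. However, $\psi'<1$, so every function $m$ in the supremum~\eqref{eq:sup} satisfies $m(1)-m(0)\leq1-\psi(1)=\log2$. Hence
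\[
J_\Psi(1)-J_\Psi(0)\leq\log2-7/8<0 .
\]
Some condition on slopes is therefore necessary. The next result gives the exact one.

\begin{proposition}[Role of the slopes]\label{prop:slopes}
Let $B_\Psi$ be the supremum~\eqref{eq:sup}, without Assumption~\ref{as:slope}.
\begin{itemize}
\item[(i)] Under~\eqref{eq:cc}, every local minimizer of $J_\Psi$ is a local minimizer of $J_0$.
\item[(ii)] Under~\eqref{eq:cc}, equality~\eqref{eq:global} holds if the slope of every $\Phi_Q$ lies in the closure of $S$.
\item[(iii)] Suppose that one of these slopes lies outside the closure of $S$, and that $\psi_n''>0$ on the intervals in~\eqref{eq:cc}, as~\eqref{eq:cc} requires for convex data terms. Then~\eqref{eq:global} fails for some convex, non-negative, $C^2$ data term satisfying~\eqref{eq:cc}.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:slopes}.
\end{IEEEproof}

\section{Conclusion}

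On each cell, box-constrained B-rex is a single explicit minorant that meets the $\ell_0$ term at the vertices. The curvature condition makes the relaxed criterion strictly concave in each variable on that cell. Both the local and the global statements of the exactness theorem then reduce to a comparison at vertices, where the two criteria agree.

\appendix

\subsection{Proof of Proposition~\ref{prop:cell}}\label{app:cell}

If $\mu_n>0$, then $d_n(0,b_n)<\lambda_0$, so $b_n\in(\alpha_n^-,\alpha_n^+)$ by continuity. Since $b_n\notin(\eta_n^-,\eta_n^+)$, this forces $b_n\in\{l,u\}$, and so $t/b_n\leq1$ for all $t\in[l,u]$. Thus, whatever $\mu_n$ is, both terms subtracted from $\lambda_0$ in~\eqref{eq:phi} are non-negative on $[l,u]$. Hence $\varphi_n\leq\lambda_0$ there, with equality at $b_n$. Moreover,
\[
\varphi_n(0)=\min\{\lambda_0-d_n(0,b_n),\,0\}\leq0,
\]
with equality when $I_n$ is a segment, because then $b_n\in[\alpha_n^-,\alpha_n^+]$. So $\varphi_n\leq\lambda_0|\cdot|_0$ on $[l,u]$, with equality at the endpoints of $I_n$. As $\varphi_n+\psi_n$ is affine, summing over $n$ proves the first assertion.

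Let $m$ be any minorant. The function $m-\Phi_Q$ is affine, since $\Psi$ cancels. It is non-positive at the vertices of $Q$, and therefore on their convex hull $Q$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:slopes}}\label{app:slopes}

Fix a cell $Q$. We reduce each tilt until its slope is available, by setting
\begin{align*}
\nu_n&=\sup\{\nu\in[0,\mu_n]:\psi_n'(b_n)+\nu/b_n\in S_n\},\\
\tilde\varphi_n(t)&=\varphi_n(t)-(\mu_n-\nu_n)\,t/b_n,
\end{align*}
and $\tilde\Phi_Q(\x)=\sum_n\tilde\varphi_n(x_n)$. We claim that
\begin{equation}\label{eq:tilde}
B_\Psi=\tilde\Phi_Q\quad\text{on }Q .
\end{equation}
If $\mu_n=0$, then $\tilde\varphi_n=\varphi_n$. If $\mu_n>0$, then
\[
\tilde\varphi_n(t)=d_n(0,b_n)-d_n(t,b_n)+\nu_n\,t/b_n .
\]
With any $\nu\in[0,\mu_n]$ in place of $\nu_n$, this function vanishes at $0$ and attains its maximum over $[l,u]$ at $b_n$, with value $\lambda_0-\mu_n+\nu\leq\lambda_0$. So $\tilde\Phi_Q$ is a pointwise limit of minorants with slope in $S$, and $B_\Psi\geq\tilde\Phi_Q$.

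Conversely, let $m$ be a minorant with slope in $S$. If $\nu_n<\mu_n$, the $n$-th entry of the slope of $\tilde\Phi_Q$ is $\sup S_n$ when $b_n>0$, and $\inf S_n$ when $b_n<0$. The affine function $m-\tilde\Phi_Q$ therefore attains its maximum over $Q$ at a vertex $\vv$ with $v_n=0$ for all such $n$. There, $\tilde\Phi_Q(\vv)=\Phi_Q(\vv)=\lambda_0\|\vv\|_0\geq m(\vv)$. This proves~\eqref{eq:tilde}.

\emph{(i)} Let $\hat\x\in Q$ be a local minimizer of $J_\Psi$. By~\eqref{eq:tilde}, argument (a) still applies, so $\hat\x$ is a vertex. Let $\x$ be a point of the box close to $\hat\x$, so that its support contains that of $\hat\x$. If the inclusion is strict, then $J_0(\x)\geq J_0(\hat\x)$ by continuity of $H$. If the supports are equal, we compare $B_\Psi(\x)$ and $B_\Psi(\hat\x)$ term by term, using~\eqref{eq:tilde}.
\begin{itemize}
\item If $\hat x_n=0$, both terms vanish.
\item If $\hat x_n=b_n$ and $\mu_n=0$, the term at $\hat\x$ is $\lambda_0$, which no term exceeds.
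\item If $\hat x_n=b_n$ and $\mu_n>0$, then $b_n\in\{l,u\}$, so $x_n\in I_n$ and $\tilde\varphi_n(x_n)\leq\tilde\varphi_n(b_n)$.
\end{itemize}
Hence $B_\Psi(\x)\leq B_\Psi(\hat\x)$, and
\[
J_0(\x)-J_0(\hat\x)=H(\x)-H(\hat\x)\geq J_\Psi(\x)-J_\Psi(\hat\x)\geq0 .
\]

\emph{(ii)} Since $S_n$ is an interval containing $\psi_n'(b_n)$, we have $\nu_n=\mu_n$ if and only if $\kappa_n$ lies in its closure. So~\eqref{eq:tilde} reduces to~\eqref{eq:closed}, and Theorem~\ref{th:exact} applies.

\emph{(iii)} Here $\nu_n<\mu_n$ for some $n$ and some $b_n\in\{l,u\}$. Applying~\eqref{eq:tilde} to a product of segments gives $B_\Psi(\mathbf0)=0$ and $B_\Psi(b_n\e_n)=\lambda_0-\mu_n+\nu_n\in[0,\lambda_0)$. Choose $c$ with $B_\Psi(b_n\e_n)<c<\lambda_0$. Take $M=1$, $\lambda_2=0$, $\A\x=x_n/b_n$ and
\[
F_\y(z)=K-cz+\max\{z-1,0\}^3,
\]
with $K$ large enough that $F_\y\geq0$. On the box, $\A\x\leq1$, so $H$ is affine there and~\eqref{eq:cc} holds. For $\x\neq\mathbf0$ we have $J_0(\x)-J_0(\mathbf0)\geq\lambda_0-c>0$, whereas $J_\Psi(b_n\e_n)<J_\Psi(\mathbf0)$. \hfill\IEEEQED

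\begin{thebibliography}{11}

\bibitem{Box}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Box-constrained $\ell_0$ Bregman-relaxations,'' \emph{arXiv:2503.15083}, 2025.

\bibitem{CEL0}
E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert, ``A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem,'' \emph{SIAM Journal on Imaging Sciences}, vol.~8, no.~3, pp.~1607--1639, 2015.

\bibitem{Carlsson}
M.~Carlsson, ``On convex envelopes and regularization of non-convex functionals without moving global minima,'' \emph{Journal of Optimization Theory and Applications}, vol.~183, no.~1, pp.~66--84, 2019.

\bibitem{Exact}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms,'' \emph{arXiv:2402.06483}, 2024.

\bibitem{Landscape}
J.~Chirinos-Rodr\'iguez, C.~F\'evotte, and E.~Soubies, ``Optimization landscape of $\ell_0$-Bregman relaxations,'' \emph{arXiv:2511.12157}, 2025.

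\bibitem{Path}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Relax and follow: $\ell_0$-path computation with $\ell_0$-Bregman relaxations,'' \emph{arXiv:2606.02176}, 2026.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{WB}
X.~Wang and H.~H. Bauschke, ``The Bregman proximal average,'' \emph{arXiv:2108.11440}, 2021.

\bibitem{EGH}
C.~Elvira, T.~Guyard, and C.~Herzet, ``A generic branch-and-bound algorithm for $\ell_0$-penalized problems with supplementary material,'' \emph{arXiv:2506.03974}, 2025.

\bibitem{FH}
J.~E. Falk and K.~R. Hoffman, ``A successive underestimation method for concave minimization problems,'' \emph{Mathematics of Operations Research}, vol.~1, no.~3, pp.~251--259, 1976.

\bibitem{AS}
A.~A. Ageev and M.~I. Sviridenko, ``Pipage rounding: A new method of constructing algorithms with proven performance guarantee,'' \emph{Journal of Combinatorial Optimization}, vol.~8, no.~3, pp.~307--328, 2004.

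\end{thebibliography}

\end{document}
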